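# Bandwidth-Optimal Top-k Allreduce for the Distributed Training of Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient sparsification usually keeps the $k$ largest coefficients at each worker, in the standard or the Fourier basis, and exchanges them by allgather. The traffic then grows with the number of workers, and the result can miss the largest coefficients of the true average. We determine the cost of removing both defects. For $p$ workers, dimension $d$ and $k\ge\log d$, approximating the Top-$k$ of the true sum takes
$$\Theta\big(k\log(d/k)+k\log p\big)$$
bits per worker. The protocol uses only modular sums, and the lower bound covers every interactive protocol. In a single round, the optimal cost is the product $\Theta(k\log(2d/k)\log p)$.

The protocol packs many adaptive searches into the same measurements and later cancels their interference. It also gives adaptive $\ell_2/\ell_2$ sparse recovery with $O(k+\log^\gamma d)$ linear measurements, for any fixed $\gamma>0$. This removes the factor $\log\log(d/k)$ from the bound of Indyk, Price and Woodruff for all but very small $k$.

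## 1 Introduction

Data-parallel training averages one gradient per worker in every iteration. Wang et al. [1] shrink this exchange by applying an FFT to each gradient, keeping its largest coefficients and quantizing them. Their convergence analysis assumes that the average of the compressed gradients is close to the true average (their Assumption 3.2). They observe that this can fail when gradients cancel. Their implementation uses allgather, and they close by asking for a bandwidth-efficient sparse allreduce.

Both issues lead to one question. *How many bits does it take to obtain the accuracy of Top-$k$ applied to the sum, when no worker holds the sum?*

This paper makes the following contributions:

- a sparse allreduce that reaches this accuracy under arbitrary cancellation, using $O(k)$ scalar sums (Theorem 3.1);
- adaptive sparse recovery with the optimal $O(k)$ measurements whenever $k\ge\log^\gamma d$ (Theorem 3.2), where the best bound known to us was $O(k\log\log(d/k))$ [2, 3];
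- a convergence guarantee that needs no assumption on how the workers' gradients are related (Corollary 3.8);
- a matching lower bound for all protocols (Theorem 4.2);
- a tight bound for one round, which shows that interaction is necessary (Theorem 4.3).

## 2 Background and Motivation

Worker $i$ holds $v_i\in\mathbb R^d$, the coefficients of its gradient in a common orthonormal basis, such as the real Fourier basis. Put $s=\sum_{i=1}^p v_i$, where $p\ge2$. Let $T_k$ keep the $k\le d$ entries of largest magnitude, and write
$$e_k(s)=\|s-T_ks\|^2,\qquad n=2d/k.$$
Norms are Euclidean unless marked otherwise, and $\log$ has base 2.

### 2.1 Communication Challenges in Sparse Aggregation

**Challenge I: Local selection can discard the whole sum.** Take $v_1=(2,1)$, $v_2=(-2,1)$ and $k=1$. The sum is exactly 1-sparse, but $T_1v_1+T_1v_2=0$.

**Challenge II: Linear sketches multiply two overheads.** A linear measurement $\langle a,s\rangle$ can be summed across workers, so cancellation does not harm it. However, known methods need more than a constant number of measurements per recovered coefficient. Each measurement also needs about $\log p$ guard bits to absorb the workers' rounding errors.

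### 2.2 The Communication Model

The workers share a random seed and write bits on a common board. The seed and the board determine who writes next and when to stop. Each bit depends on the seed, the board and the writer's input. The output $\hat s$ is a function of the seed and the final board.

The **cost** is the worst-case total number of bits, divided by $p$. Messages on any network can be copied to the board, so lower bounds apply to rings, trees and parameter servers.

We scale the inputs by a public upper bound on $\|s\|$. The individual $v_i$ are unrestricted. A protocol is **$(\varepsilon,\zeta)$-accurate** if, for every input with $\|s\|\le1$, with probability at least $0.99$,
$$\|\hat s-s\|^2\le(1+\varepsilon)\,e_k(s)+\zeta. \tag{1}$$

## 3 Methodology

### 3.1 The Aggregation Framework

The framework has three steps.

1. Implement linear measurements of $s$ by modular sums.
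2. Locate most of the large coordinates with $O(k)$ measurements.
3. Repeat with shrinking budgets, then measure the located coordinates directly.

Fix $\gamma\in(0,1]$. Hidden constants in this section depend only on $\gamma$.

**Theorem 3.1.** *For all $\varepsilon,\zeta\in(0,1]$ there is an $(\varepsilon,\zeta)$-accurate protocol with $k$-sparse output and cost*
$$O\big((k/\varepsilon+\log^\gamma n)\log(np/\zeta)\big).$$
*Its only communication operation is summing one integer per worker modulo a public integer.*

Modular sums can be accumulated along a ring and passed back at the same size. A ring implementation therefore has the same cost up to a factor of two.

**Theorem 3.2.** *For $\varepsilon\in(0,1]$, a randomized algorithm makes $O(k/\varepsilon+\log^\gamma n)$ adaptive linear measurements of an arbitrary $s\in\mathbb R^d$ and returns a $k$-sparse $\hat s$. With probability at least $0.99$,*
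$$\|\hat s-s\|^2\le(1+\varepsilon)\,e_k(s).$$

One algorithm proves both theorems. A **$\rho$-measurement** of a number $t$ returns $\tilde t$ such that, conditionally on the past, $|\tilde t-t|\le\rho$ with probability at least $1-\rho$. When this inequality fails, the measurement is **faulty**. Exact measurements are the case $\rho=0$.

**Lemma 3.3.** *For public $a$ and $0<\rho\le1/2$, the workers can make a $\rho$-measurement of $t=\langle a,s\rangle$ by modular sums, with $O(\log(p(2+|t|)/\rho))$ bits each. The answer always satisfies $|\tilde t|\le|t|+\rho$.*

The proof is in Appendix A.

### 3.2 Packing Many Searches into One Measurement

**Motivation.** The search of [2] repeatedly narrows a set that contains one large coordinate. A narrower set contains less noise, so the next measurement reveals more bits. A search takes about $\log\log n$ stages, and each stage pays for its own measurements.

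A late stage has so little noise that it can be amplified and added on top of an early stage of another search. We read the amplified signal first. When its search ends, we measure the coordinate it found and subtract that coordinate from the old measurement. This uncovers the weaker signal. One measurement can thus serve a different search at every stage.

**Our approach.** The procedure $\mathrm{Locate}(y,\kappa,f)$ takes three inputs:

- a vector $y$, equal to $s$ with a public set of coordinates zeroed;
- an integer $\kappa\ge1$;
- a floor $f\in[0,1]$, where $f=0$ means that measurements are exact.

Fix an integer $g\ge2$ with $1/\log g\le\gamma/2$. Set $D=32(g-1)$, $c_0=11\sqrt{3D+4}$ and $c_1=10c_0+1$. Fix an integer $q\ge\max(D+4,20c_1)$. Define
$$K=20\kappa,\qquad m=\max(2,\lceil d/K\rceil),$$
$$q_l=q^{g^{l-1}},\qquad Q_l=q_l^{32},\qquad a_l=q_l^6,\qquad \tau_l=\tfrac12+2^{-l-1}.$$
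Let $L\ge1$ be the least integer with $Q_{L+1}\ge m$. Then
$$Q_{L+1}=m^{O(1)},\qquad 2^L\le2\log^{\gamma/2}m. \tag{2}$$
All measurements use $\rho=f/Q_{L+1}$.

**Step 1: Buckets.** Place the coordinates in a $K\times m$ array by a uniformly random injection, and fill unused places with zeros. Call the rows *buckets*, written $y^1,\dots,y^K$.

For each bucket, measure $G_by^b$, where $G_b$ is a standard Gaussian $2\times m$ matrix. Let $r_b$ be $f$ plus the norm of the answer, and put $x^b=8y^b/r_b$, with $0/0=0$. If neither of these *normalizing measurements* is faulty, then
$$\|G_by^b\|\le r_b\le\|G_by^b\|+2f. \tag{3}$$

**Step 2: Cells and probes.** Give the $m$ positions independent random signs $\sigma_j$, and label them by a uniformly random injection into $\{0,\dots,Q_{L+1}-1\}$. All buckets use the same signs and labels. Divide the labels into $Q_l$ equal intervals, called *level-$l$ cells*. We identify a cell with the positions labelled in it.

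A level-$l$ cell has $q_l^D$ subcells at level $l+1$, named by $D$ digits in base $q_l$. Let $w_l(j)\in[0,1]^{D+1}$ have entry $0$ equal to $1$, and the other entries equal to the digits of $j$'s subcell divided by $q_l$. The *probe* of a cell $S$ in a normalized bucket $x$ is
$$u_l(S)=\sum_{j\in S}\sigma_jx_jw_l(j).$$

**Step 3: Frames.** Create one *job* for each pair of a bucket and a level-1 cell. Number the jobs $\nu=1,\dots,KQ_1$ in a fixed order. A job starts in its own cell and descends one level at a time. Its *slot* at level $l$ is at time
$$t(\nu,l)=\nu-2^{L+1-l},\qquad 1\le l\le L+1.$$
At time $t$, let $\nu_l$ be the job scheduled at level $l$, and let $S_l$ be its current cell. With $D+1$ measurements, measure the *frame*
$$F_t=\sum_{l=1}^L a_l\,u_l(S_l).$$
Each probe is taken in its own job's bucket. Missing or abandoned jobs contribute zero.

**Step 4: Decoding.** A finished job leaves a *receipt*, defined in Step 5, for each probe it contributed. At time $t(\nu,l+1)$, before that time's frame is measured, job $\nu$ returns to the frame at $t=t(\nu,l)$ and computes
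$$\tilde u=a_l^{-1}\Big(\tilde F_t-\sum_{l<l'\le L}a_{l'}R_{l'}\Big).$$
Here $R_{l'}$ is the receipt for that frame's level-$l'$ probe, or zero if there was none.

If $|\tilde u_0|<\tau_l$, the job is abandoned. Otherwise it moves to the subcell whose digits are nearest to $q_l\tilde u_e/\tilde u_0$, for $1\le e\le D$.

At level $L+1$ the cell holds at most one position $j$, and the job immediately measures $x_j$. If $|\tilde x_j|\ge\tau_{L+1}$, it succeeds and reports this coordinate. If the test fails or the cell is empty, it is abandoned.

**Step 5: Receipts.** A successful job uses $\sigma_j\tilde x_jw_l(j)$ as its level-$l$ receipt. An abandoned job measures each of its earlier probes again, separately, and uses the answers as receipts.

Every receipt is available when it is needed. A job at level $l'>l$ in frame $t=t(\nu,l)$ finishes by time
$$t+2^{L+1-l'}-1<t+2^{L-l}=t(\nu,l+1).$$

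**Analysis.** We bound the interference by quantities that do not depend on the paths the jobs take. This prevents decoding errors from spreading.

For a nonempty cell $S$, let $j(S)$ be the position of its largest entry in magnitude, with ties broken by position. Let $u_l^*(S)$ be the term of $u_l(S)$ belonging to $j(S)$. For an empty cell put $u_l^*(S)=0$. For each bucket, take maxima over nonempty level-$l$ cells:
$$Y_l=\max_S\|u_l(S)\|_\infty,\qquad
Z_l=\max_S\max\big\{\|u_l(S)-u_l^*(S)\|_\infty,\ \|x_{S\setminus j(S)}\|\big\}.$$

**Lemma 3.4.** *Condition on the array. Let $\mathcal N$ be the event that a given bucket's normalizing measurements are not faulty. Then*
$$\mathbb E[Y_l1_{\mathcal N}]\le c_0,\qquad \mathbb E[Z_l1_{\mathcal N}]\le c_0q_l^{-8}.$$

*Proof.* Fix $x$. Summing second moments over cells and probe entries gives $\mathbb EY_l^2\le(D+1)\|x\|^2$.

Since $j(S)$ is the largest entry,
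$$\|x_{S\setminus j(S)}\|^4\le\sum_{j,j'\in S,\ j\ne j'}x_j^2x_{j'}^2.$$
Two positions share a cell with probability at most $1/Q_l$. A random signed sum has fourth moment at most three times its squared variance. Summing fourth moments therefore gives
$$\mathbb EZ_l^4\le(3D+4)\|x\|^4/Q_l.$$

Finally, the inverse norm of a standard Gaussian in $\mathbb R^2$ has mean $\sqrt{\pi/2}$. By (3), $\mathbb E[\|x\|1_{\mathcal N}]\le8\sqrt{\pi/2}<11$. ∎

For a slot at level $l\le L$, use the buckets of the jobs scheduled in its frame to define
$$W=Z_l(\nu_l)+\sum_{l'<l}\frac{a_{l'}}{a_l}Y_{l'}(\nu_{l'})+\sum_{l<l'\le L}a_{l'}Z_{l'}(\nu_{l'}).$$
Call the slot **bad** if $W>q_l^{-2}/2$, or if there is a fault in the frame, its receipts, or the normalizing measurements of these buckets. A slot at level $L+1$ is bad if its one measurement is faulty.

**Lemma 3.5.** *A level-$l$ slot is bad with probability at most $c_1/q_l$. This remains true conditionally on the array and on the level-1 cell of any one given position. If an active job in cell $S$ has a slot at level $l\le L$ that is not bad, then*
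$$\|\tilde u-u_l^*(S)\|_\infty\le q_l^{-2}. \tag{4}$$

*Proof.* Since $q_{l+1}\ge q_l^2$,
$$\sum_{l'<l}a_{l'}/a_l\le2q_l^{-3},\qquad
\sum_{l'>l}a_{l'}q_{l'}^{-8}\le2q_l^{-4}.$$
By Lemma 3.4, the expectation of $W$ restricted to fault-free normalization is at most $5c_0q_l^{-3}$. Markov's inequality contributes $10c_0/q_l$. At most $(L+1)(D+4)$ potential measurements are relevant, so faults contribute at most $(L+1)(D+4)\rho\le1/q_l$. At level $L+1$, simply use $\rho\le1/q_{L+1}$.

Permuting the level-1 intervals preserves the law of the labels and changes no $Y_l$ or $Z_l$. So the level-1 cell of a given position is independent of these variables and of the normalization. This proves the conditional statement.

Now suppose that the slot is not bad, and let $l'>l$. If job $\nu_{l'}$ was abandoned, its receipt has error at most $\rho$. If it succeeded, the reported entry has magnitude at least $1/2-\rho\ge1/4$. Since $Z_{l'}<1/4$, that entry is the largest in the job's level-$l'$ cell. Its receipt then has error at most $Z_{l'}+\rho$.

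Lower-level probes are bounded by their $Y_{l'}$. Hence
$$\|\tilde u-u_l^*(S)\|_\infty\le W+(1+La_L)\rho\le q_l^{-2}.\qquad∎$$

**Proposition 3.6.** *Each coordinate $j$ with $|y_j|>f$ and $y_j^2\ge e_\kappa(y)/\kappa$ is reported with probability at least $1/2$. The procedure reports $O(\kappa)$ coordinates and makes $O(\kappa+\log^{\gamma/2}m)$ measurements in expectation. If $f>0$ and $\|y\|^2\le d$, its expected number of bits per worker is*
$$O\big((\kappa+\log^{\gamma/2}m)\log(mp/f)\big).$$

*Proof.* A slot that is not bad has two properties.

(a) If the cell's largest entry has magnitude at least $\tau_l+q_l^{-2}$, the job passes its test.

(b) If the job passes at a level $l\le L$, that entry has magnitude at least $\tau_l-q_l^{-2}$, and the job moves to its subcell.

The magnitude claims follow from (4), or from $\rho\le q_{L+1}^{-2}$ at the last level. For the digits, (4) and $|\tilde u_0|\ge1/2$ show that $q_l\tilde u_e/\tilde u_0$ is within $4/q_l<1/2$ of the correct digit.

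*Number of measurements.* We have $\tau_{l-1}-q_{l-1}^{-2}\ge\tau_l+q_l^{-2}$. So a job can be abandoned at level $l\ge2$ only if its slot at level $l-1$ or $l$ is bad. Its expected number of repeated measurements is at most
$$(D+1)\Big(1+\sum_{l\ge2}\frac{2c_1l}{q_{l-1}}\Big)=O(1).$$
There are at most $KQ_1+2^L$ frames and $O(K)$ other measurements. Now apply (2).

*Success.* With probability at least $19/20$, coordinate $j$ shares its bucket with no other of the $\kappa$ largest entries. The remaining entries contribute expected energy at most $e_\kappa(y)/K\le y_j^2/20$. Thus $\|y^b\|\le\sqrt2|y_j|$ with probability at least $0.9$.

Also, $\|G_by^b\|\le3\|y^b\|$ except with probability $e^{-9/2}$. By Lemma 3.5, the job whose first cell contains $j$ has a bad slot with probability at most $2c_1/q\le0.1$.

Outside these events, (3) gives $r_b\le(3\sqrt2+2)|y_j|$, so the normalized entry has magnitude at least $1$. Since $Z_l<1$, it is the largest entry of its cell at every level. By (a) and (b), it is reported.

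*Bits.* Each bucket takes part in $O(L)$ measurements, and $\|x^b\|\le8\|y^b\|/f$. By (2), the true measured values $t$ satisfy
$$\mathbb E\sum|t|\le m^{O(1)}f^{-1}\sum_b\|y^b\|\le KM,\qquad M=m^{O(1)}/f,$$
where we used $\sum_b\|y^b\|\le\sqrt{Kd}\le K\sqrt m$. Apply Lemma 3.3 and the inequality $\ln(2+|t|)\le\ln(2+M)+|t|/M$. ∎

### 3.3 Accuracy and Cost Analysis

Let $H$ index the $k$ largest entries of $s$.

**Lemma 3.7.** *Suppose that $\tilde s$ is supported on $J$, and that $\|(\tilde s-s)_T\|\le\delta$ for every $T\subseteq J$ with $|T|\le k$. Then*
$$\|T_k\tilde s-s\|^2\le e_k(s)+\|s_{H\setminus J}\|^2+4\delta\|s\|+\delta^2.$$

*Proof.* The selected support $T$ satisfies
$$\|s_T\|\ge\|\tilde s_T\|-\delta\ge\|\tilde s_{H\cap J}\|-\delta\ge\|s_{H\cap J}\|-2\delta.$$
The squared error is at most $\|s\|^2-\|s_T\|^2+\delta^2$. ∎

**Proof of Theorems 3.1 and 3.2.** For Theorem 3.2, take $f=0$. For Theorem 3.1, rescale so that $\|s\|^2\le k$ and take $f=\sqrt\zeta/2$. The permitted additive error is then $\zeta k$.

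Start with $J=\varnothing$. In phase $h=0,\dots,\lfloor\log_4k\rfloor$, let $y$ be $s$ with $J$ zeroed, and put
$$\kappa_h=\lceil4k2^{-h}/\varepsilon\rceil.$$
Run $\mathrm{Locate}(y,\kappa_h,f)$ independently $h+12$ times, and add all reported coordinates to $J$.

For the analysis, each coordinate of $H\setminus J$ is either *pending* or *written off*. Initially, write off those of magnitude at most $f$. Let $E_h$ be $e_k(s)$ plus the energy written off before phase $h$. Then $E_0\le e_k(s)+kf^2$.

Suppose that at most $k4^{-h}$ coordinates are pending before phase $h$. Then $e_{\kappa_h}(y)\le E_h$. Write off the pending coordinates with $s_j^2<E_h/\kappa_h$. This gives
$$E_{h+1}\le(1+\varepsilon2^{-h}/4)E_h.$$
Every other pending coordinate is missed with probability at most $2^{-h-12}$. By Markov's inequality, at most $k4^{-h-1}$ remain pending, except with probability $2^{-h-10}$.

Thus, except with probability $2^{-9}$, none remains at the end, and
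$$e_k(s)+\|s_{H\setminus J}\|^2\le e^{\varepsilon/2}E_0\le(1+\varepsilon)e_k(s)+2kf^2. \tag{5}$$

Measure every coordinate of $J$ afresh to obtain $\tilde s$, and output $T_k\tilde s$. With exact measurements, (5) and Lemma 3.7 give the error bound of Theorem 3.2.

For Theorem 3.1, use accuracy $\rho'=10^{-6}\zeta^2/n$ in this last step. Lemma 3.3 gives $\mathbb E(\tilde t-t)^2\le2\rho'^2+8\rho't^2$, so
$$\mathbb E\|\tilde s-s_J\|^2\le10^{-5}\zeta^2k. \tag{6}$$
Except with probability $10^{-3}$, Lemma 3.7 applies with $\delta=\zeta\sqrt k/10$. Its extra error is at most $\zeta k/2$, and $2kf^2=\zeta k/2$. This proves (1).

In phase $h$ we have $m\le2^hn$. The expected number of measurements is of order at most
$$\sum_h(h+12)\big(\kappa_h+(h+\log n)^{\gamma/2}\big).$$
Even with an extra factor $h+1$ in each term, this sum is
$$O\big(k/\varepsilon+\log^4(2k)\log^{\gamma/2}n\big)=O(k/\varepsilon+\log^\gamma n).$$
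The factor for bits in phase $h$ is $O((h+1)\log(np/\zeta))$. The last step fits the same budget, because $|J|=O(k/\varepsilon)$ and $\sum_{j\in J}\log(2+|s_j|)=O(|J|+k)$.

Finally, stop and output zero if the run exceeds 1000 times the bound on its expected cost. The total failure probability is at most $2^{-9}+2\cdot10^{-3}<0.01$. ∎

The jobs can also be split into groups of $2^L$, each with its own frames, and run side by side. This changes the cost by a constant factor and leaves $O(2^L)$ batches of measurements per phase.

### 3.4 Convergence Analysis

We now derive a mean-square form of Assumption 3.2 of [1], up to a small additive term.

Let the loss $\mathcal L$ have a $\Lambda$-Lipschitz gradient and infimum $\mathcal L_*$. Suppose that the average stochastic gradient $\bar v_t$ is unbiased, has variance at most $\sigma^2/b$, and has norm at most a known $G$. Let $\theta$ satisfy $e_k(\bar v_t)\le\theta\|\bar v_t\|^2$. The drop-out ratio $\theta=1-k/d$ always qualifies.

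**Corollary 3.8.** *Assume $(1+\varepsilon)\theta<1$, and put $\alpha^2=0.01+0.99(1+\varepsilon)\theta$. Compute $\hat v_t$ by Theorem 3.1, and update $x^{t+1}=x^t-\hat v_t/\Lambda$. Then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(x^t)\|^2
\le\frac{2\Lambda(\mathcal L(x^0)-\mathcal L_*)}{(1-\alpha)T}
+\frac{8\sigma^2/b+4\zeta G^2}{(1-\alpha)^2}.$$

*Proof.* Even when the protocol fails, its squared error is at most $\|s\|^2+\|\tilde s-s_J\|^2$, where $\tilde s$ and $J$ refer to the run without the cutoff. Hence (1) and (6) give
$$\mathbb E\big[\|\hat v_t-\bar v_t\|^2\mid\bar v_t\big]\le\alpha^2\|\bar v_t\|^2+2\zeta G^2.$$
Write $\nabla=\nabla\mathcal L(x^t)$ and condition on $x^t$. Minkowski's inequality and convexity give
$$\mathbb E\|\hat v_t-\nabla\|^2
\le\Big(\alpha\|\nabla\|+\frac{2\sigma}{\sqrt b}+\sqrt{2\zeta}\,G\Big)^2
\le\alpha\|\nabla\|^2+\frac{8\sigma^2/b+4\zeta G^2}{1-\alpha}.$$
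By smoothness, a step decreases the loss by at least $(\|\nabla\|^2-\|\hat v_t-\nabla\|^2)/(2\Lambda)$. Sum over $t$. ∎

## 4 Evaluation

The evaluation is analytical. We first compare the protocol with all possible protocols, and then with all one-round protocols.

Both comparisons use the following random vector. Choose $k$ disjoint blocks of $\lfloor d/k\rfloor$ coordinates. Independently in each block, put $\pm1/\sqrt k$ in one position, with uniform sign and position. Call the result $X$. It is $k$-sparse, has norm one and has mean zero.

**Lemma 4.1.** *If $\|\hat X-X\|^2\le0.1$ with probability at least $0.95$, then $I(X;\hat X)\ge0.09\,k\log n$.*

*Proof.* Each block takes $A=2\lfloor d/k\rfloor\ge\sqrt n$ values. Round each block of $\hat X$ to the nearest value. A wrong block contributes squared error at least $1/(2k)$, so the expected fraction of wrong blocks is at most $1/4$. Independence and Fano's inequality give
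$$I(X;\hat X)\ge k\big(\log A-h_2(1/4)-\tfrac14\log(A-1)\big)\ge0.18\,k\log A,$$
where $h_2$ is the binary entropy. ∎

### 4.1 Optimality among All Protocols

**Theorem 4.2.** *Every $(1,10^{-4})$-accurate protocol has cost at least*
$$\max\{0.09\,k\log n,\ \tfrac16k\log p\}.$$
*Thus, for fixed $0<\varepsilon\le1$ and $0<\zeta\le10^{-4}$, and for $k\ge\log^\gamma n$, the optimal cost is $\Theta(k\log(dp/k))$.*

*Proof.* Given a random sum $s$, take independent masks $\xi_i\sim N(0,\beta I)$ and set
$$c=s-\sum_i\xi_i,\qquad v_i=\xi_i+c/p.$$
Let $\Pi$ be the transcript and $U_i=(\text{seed},c,v_{-i})$. Given $U_i$, the bits written by worker $i$ form a prefix-free description of $\Pi$. Their expected number is at least $H(\Pi\mid U_i)$. The only information about $s$ in $U_i$ is the noisy copy $s-\xi_i$.

*Positions.* Take $s=X$. Then
$$H(\Pi\mid U_i)\ge I(X;\hat s)-I(X;X-\xi_i).$$
The last term vanishes as $\beta\to\infty$. Lemma 4.1 gives the first bound.

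*Values.* Now work only in the first $k$ coordinates, and take $s\sim N(0,I_k)$. Run the protocol on $v_i/(10\sqrt k)$ and scale its output back. A fourth-moment bound gives $\Pr(\|s\|>10\sqrt k)\le3\cdot10^{-4}$. So the squared error is at most $0.01k$, except with probability at most $0.011$.

Clip each output coordinate to $[-2,2]$. For a standard normal $Z$ we have $\mathbb E(|Z|-2)_+^2<0.012$. Put $\Theta=(\text{seed},c,\Pi)$, and write mmse for the minimum mean squared error. Then
$$\operatorname{mmse}(s\mid\Theta)\le k\big(\sqrt{0.01+16\cdot0.011}+\sqrt{0.012}\big)^2\le k/3. \tag{7}$$

For a fixed seed, the inputs producing a given transcript form a product set. The conditional density of the inputs given $\Theta$ therefore has the form
$$\varphi_1\Big(\sum_iv_i\Big)\prod_i\psi_i(v_i),$$
where $\varphi_t$ is the $N(0,tI)$ density and the $\psi_i$ depend on $\Theta$.

Fix $t\in[1/p,1)$ and put $j=\lceil1/t\rceil-1$. Then $j<p$ and $1/2\le jt<1$. For a set $\mathcal G$ of $j$ workers, use $s$ and fresh randomness to write
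$$s=z_0+\sum_{i\in\mathcal G}z_i,$$
where the summands are independent, $z_i\sim N(0,tI)$ and $z_0\sim N(0,(1-jt)I)$. Put $y_i=v_i-z_i$.

Condition on $\Theta$, on the inputs outside $\mathcal G$, and on all the $y_i$. This fixes $z_0$. The remaining $z_i$ are then independent, with densities proportional to $\psi_i(y_i+z)\varphi_t(z)$. That is also the conditional density of $z_i$ given $(\Theta,v_{-i},y_i)$. Define
$$m_i(t)=\operatorname{mmse}(s\mid\Theta,v_{-i},s-z_i),$$
which does not depend on $\mathcal G$. Conditional variances add, so (7) gives $\sum_{i\in\mathcal G}m_i(t)\le k/3$. Averaging over $\mathcal G$,
$$\frac1p\sum_im_i(t)\le\frac{k}{3j}\le\frac{2kt}{3}. \tag{8}$$

We use the I-MMSE identity [13]. For a square-integrable vector $V$ and an independent standard Gaussian $N$, in nats,
$$I(V;\sqrt\lambda V+N)=\frac12\int_0^\lambda\operatorname{mmse}(V\mid\sqrt uV+N)\,du.$$
Observing $s-z_i$ is equivalent to observing $s$ at signal-to-noise ratio $1/t-1$. Without $\Pi$, the error given $U_i$ and this observation is $kt\beta/(\beta+t)$. Apply the identity given $U_i$, then given $(U_i,\Pi)$, and subtract:
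$$H(\Pi\mid U_i)\ge I(\Pi;\sqrt{p-1}\,s+N\mid U_i)
=\frac12\int_{1/p}^1\Big(\frac{kt\beta}{\beta+t}-m_i(t)\Big)\frac{dt}{t^2}.$$
Average over $i$, insert (8) and let $\beta\to\infty$. The result is $\frac k6\ln p$ nats. ∎

### 4.2 Comparison with One-Round Algorithms

In a one-round protocol, each worker sends one string of fixed length that depends only on its input and the seed. This covers compression followed by a single allgather, as in [1], and all nonadaptive sketches.

**Theorem 4.3.** *For fixed $0<\varepsilon\le1$ and $0<\zeta\le10^{-4}$, the optimal one-round cost is $\Theta(k\log n\log p)$.*

*Proof.* The upper bound is in Appendix B. For the lower bound, put $C=10^4$. Theorem 4.2 covers $p\le C^2$, so assume $p>C^2$ and set $\ell=\lfloor\log((p-1)/C)\rfloor$.

For $0\le l\le\ell$, let $A_l$ be the sum of $2^l$ independent copies of $X$, divided by $C2^l$. Take the $A_l$ independent, and put $V_l=\sum_{l'=l}^{\ell}A_{l'}$. Then
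$$\mathbb E\|V_l\|^2\le2/(C^22^l).$$

Let $\mu_i(v)$ be worker $i$'s message on input $v/2$. All entropies below are conditional on the seed. For an independent $\xi\sim N(0,\beta I)$, define
$$\Phi_i(l)=H(\mu_i(\xi+V_l)\mid\xi).$$
As $\beta\to\infty$, the laws of $\xi+A_l$ and $\xi$ approach each other in total variation. Message entropies are bounded, so
$$I(A_l;\mu_i(\xi+V_l)\mid\xi)=\Phi_i(l)-\Phi_i(l+1)+o(1). \tag{9}$$

Fix $l$ and a set $\mathcal G$ of $C2^l$ workers. Give worker $i\in\mathcal G$ a copy $\xi_i+V_l^{(i)}$ of this input. The first copy of $X$ in $A_l^{(i)}$ is common to all these workers, and all other ingredients are independent. Give one worker outside $\mathcal G$ the input $-\sum_{i\in\mathcal G}\xi_i$, and give the rest zero.

Then $\mathbb E\|s-X\|^2\le2/C$. With probability at least $0.97$, we have $\|s-X\|^2\le0.01$ and the protocol succeeds. Its rescaled output then satisfies
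$$\|\hat s-X\|\le\sqrt{0.02+4\zeta}+0.1<\sqrt{0.1}.$$

Given $X$ and the masks, the messages are independent. Lemma 4.1 gives
$$0.09\,k\log n\le\sum_{i\in\mathcal G}I(X;\mu_i\mid\xi_i)
\le2^{-l}\sum_{i\in\mathcal G}I(A_l^{(i)};\mu_i\mid\xi_i).$$
The second inequality holds because $X$ is one of $2^l$ independent copies that enter worker $i$'s input symmetrically.

Average over $\mathcal G$, insert (9) and sum over $l$. The entropies telescope, and $\Phi_i(0)$ is at most worker $i$'s message length. The cost is therefore at least $0.09(\ell+1)k\log n/C$. ∎

When $p$ and $d/k$ are polynomially related and $k\ge\log^\gamma n$, interaction thus saves a factor of $\Theta(\log p)$.

## 5 Related Work

*Sparse collectives.* SparCML [6] and Ok-Topk [7] aggregate vectors that the workers have already sparsified. Ok-Topk uses $O(k)$ words per worker, but its input is subject to Challenge I. Sketched SGD [8] finds large coordinates of the true sum with a Count Sketch, at a logarithmic overhead in words. ARC-Top-K [9] uses a shared sketch to align the workers' supports.

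*Adaptive sparse recovery.* The closest work is that of Indyk, Price and Woodruff [2], which uses $O((k/\varepsilon)\log\log(\varepsilon d/k))$ measurements. Nakos et al. [3] improve the dependence on $\varepsilon$ but keep a $k\log\log$ term. The known lower bound is $\Omega(k+\log\log d)$ [4], and Kamath and Price [5] study a constant number of rounds.

The ratio test, the rapidly shrinking cells and the outer phases of our algorithm follow [2]. Superposition with successive cancellation goes back to Cover [10]. The new ingredients are the schedule that shares measurements among searches at different stages, and the receipts that keep failed searches from disturbing the others.

*Communication of sums.* Modular quantization of sums appears in Krithivasan and Pradhan [11]. The check in Lemma 3.3 is a standard almost-linear fingerprint; see Viola [12]. Logarithmic costs in the number of parties were known for deterministic one-round sum problems [14] and for Gaussian sums on trees [15].

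Our lower bounds use conditioning that makes the inputs independent, as in [16, 17], and addition of information across scales, in the spirit of Braverman and Zamir [18]. The estimator in Appendix B follows Plan, Vershynin and Yudovina [19].

## 6 Conclusion

A sparse allreduce can approach the accuracy of centralized Top-$k$, in any fixed orthonormal basis, with $O(\log(dp/k))$ bits per retained coefficient per worker. No protocol improves on this by more than a constant factor, and one round is not enough when $p$ and $d/k$ both grow.

These results are asymptotic. The constants in our protocol are very large, and we have not implemented it. We do not determine the optimal dependence on $\varepsilon$, or the optimal cost when $k$ is smaller than every power of $\log n$.

## Appendix A: Proof of Lemma 3.3

Worker $i$ computes $S_i=\lfloor p\langle a,v_i\rangle/\rho\rfloor$. The sum $S=\sum_iS_i$ satisfies $|\rho S/p-t|\le\rho$.

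Put $M_e=\lceil8p/\rho\rceil^{2^e}$. In stage $e=0,1,\dots$, sum the $S_i$ modulo $M_e$, and let $c$ be a representative of least absolute value. Draw a fresh public $\omega$, uniform on $[0,1]$, and sum the integers $\lfloor M_e\omega S_i\rfloor$ modulo $M_e$. If the result is within $p$ of $M_e\omega c$ modulo $M_e$, stop and return $\rho c/p$.

The test always passes when $c=S$. Otherwise $M_e\omega(S-c)$ is uniform modulo $M_e$, and the test passes with probability at most $4p/M_e$. These probabilities sum to at most $\rho$.

The procedure stops no later than the first stage with $M_e>2|S|$. Message lengths grow geometrically, which gives the bit bound. Finally, $|c|\le|S|$ gives $|\tilde t|\le|t|+\rho$. ∎

## Appendix B: The One-Round Protocol

Fix $\delta$ with $1/\delta$ an integer, and draw public standard Gaussian vectors $g_1,\dots,g_N$. Worker $i$ rounds each $\langle g_l,v_i\rangle$ down to a multiple of $\delta/p$ and sends it modulo $1/\delta$. This takes $O(\log(p/\delta))$ bits per measurement. Let $y_l$ be a representative of the sum of least absolute value, and put
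$$\tilde s=\frac1N\sum_ly_lg_l.$$

The unreduced sum $t_l'$ is within $\delta$ of $\langle g_l,s\rangle$, and
$$|y_l-t_l'|\le2|t_l'|\,1\{|t_l'|\ge1/(2\delta)\}\le4\delta t_l'^2.$$
So $y_l-\langle g_l,s\rangle$ has $L^2$ norm $O(\delta)$. By Cauchy–Schwarz, $\|\mathbb E\tilde s-s\|=O(\delta)$.

For a unit vector $u$, the variable $y_l\langle g_l,u\rangle$ is subgaussian with parameter $O(1/\delta)$. Take a union bound over a $1/2$-net of the unit sphere on each of the $\binom dk$ supports. With probability at least $0.99$,
$$\max_{|T|\le k}\|(\tilde s-s)_T\|=O\Big(\delta+\delta^{-1}\sqrt{k\log n/N}\Big).$$
Choose $N=\lceil\delta^{-4}k\log n\rceil$, with $\delta$ a sufficiently small multiple of $\zeta$. Lemma 3.7 with $J=\{1,\dots,d\}$ shows that $T_k\tilde s$ satisfies (1). The cost is $O_\zeta(k\log n\log p)$. ∎
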